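# The Value of Side Observations in Piecewise-stationary Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a piecewise-stationary bandit whose arms succeed or fail in patterns taken from a known set $F$. The agent may pay $c\le 1$ to see the outcomes of the arms it did not pull. For every $F$, we determine the minimax sum of regret and payments up to logarithmic factors. Over $T$ steps and $k$ stationary segments, and for worst-case profits of the arms, it is
$$\min_{d\ge1}\Big\{\sqrt{dkT}+(ck)^{1/3}(w_dT)^{2/3}\Big\},$$
where $w_d$ is the error of approximating $F$ by a matrix of rank $d$. One algorithm attains this rate without knowing $k$ or the sizes of the changes. For dynamic pricing with customer surveys, we also find the optimal dependence on the length of a survey. At a fixed cost per question, the optimal rate is $k^{2/5}T^{3/5}$, whereas sales alone or surveys alone give $k^{1/3}T^{2/3}$.

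## 1. Introduction

An agent that repeatedly chooses among $n$ arms can learn in two ways. It can experiment, as in the bandit problem, and pay with the rewards it forgoes. It can also buy information, as in label-efficient prediction, and see the outcomes of other arms for a fee. How should it combine the two?

Yu and Mannor (2009) raised this question for piecewise-stationary rewards. They bounded the regret of one algorithm in terms of its query rate, and chose the rate on the assumption that the bound is tight (their Remark 3). Their analysis makes no use of relations between arms. In the application for which they posed the question, however, the arms are closely related.

**Example 1.1** (Pricing with surveys; Yu & Mannor, 2009, Example 1.2). A vendor posts one of $n$ prices to each customer. Afterwards it may pay to ask whether the customer would have bought at other prices. A customer who accepts a price accepts every lower one, so only $n+1$ of the $2^n$ response patterns can occur.

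**Example 1.2** (Offers with several attributes). An offer is a point of $\mathbb R^s$ that records, say, a price, a delivery time and a warranty. Each customer has a linear utility and accepts the offers in some halfspace.

We solve the problem for an arbitrary set of response patterns. When the arms are unrelated, it is nearly optimal to rely on one source of information and ignore the other. When they are related, the two sources are complementary: experiments learn a low-rank approximation of the responses, and rare surveys correct its error. Our lower bound shows that, whatever the structure, no other method is better by more than logarithmic factors.

Section 2 gives the setting and Section 3 reviews earlier work. Section 4 contains the algorithm and the main theorems. Section 5 proves the lower bounds, Section 6 computes examples, and Section 7 discusses what remains open.

## 2. Setting

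There are $n\ge2$ arms and $T\ge2$ steps. The agent knows $T$, a set $F\subseteq\{0,1\}^n$ of *responses*, and *profits* $\alpha_1,\dots,\alpha_n\in[0,1]$. If the response at time $t$ is $z_t\in F$, arm $i$ has reward $b_t(i)=\alpha_iz_t(i)$.

**Assumption 2.1.** The set $F$ contains the constant vectors $\mathbf 0$ and $\mathbf 1$ and at least one other vector.

This assumption is needed only for the lower bounds. In the *pricing problem*, $\alpha_i=i/n$ and $F$ consists of the nonincreasing binary vectors.

### 2.1. Reward Process

The responses $z_1,\dots,z_T$ are independent. The horizon is divided into at most $k\le T$ intervals, called *segments*, and the distribution of $z_t$ is constant on each. The segments and distributions are arbitrary, fixed in advance, and unknown. We write $\beta_t$ for the mean of $b_t$.

### 2.2. Decision-maker

**Assumption 2.2** (Surveys). At step $t$, the agent pulls an arm $a_t$ and sees $z_t(a_t)$. It may then pay $c\in(0,1]$ for a *survey*, in which it queries up to $\ell$ coordinates of $z_t$ one after another. Each choice may be randomized and may depend on everything seen before.

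Surveys are *complete* if they can reveal all of $z_t$, as happens when $\ell\ge n$.

### 2.3. Notion of Regret

Let $Q_T$ be the number of surveys. The objective is the regret against the best arm of each segment, plus the payments:
$$\mathrm{Cost}_T=\sum_{t=1}^T\max_i\beta_t(i)-\sum_{t=1}^T\mathbb E[b_t(a_t)]+c\,\mathbb E[Q_T].$$

### 2.4. Widths

For $d\ge1$, define the *width* $w_d\in[0,1]$ of $F$ by
$$w_d^2=\max_{p,\mu}\ \min_{\operatorname{rank}X\le d}\ \sum_{i}\sum_{z\in F}p_i\,\mu(z)\big(z(i)-X_{i,z}\big)^2 .$$
Here $p$ is a distribution on arms, $\mu$ is a distribution on $F$, and $X$ is a real matrix. Put $P=\operatorname{diag}(p)$ and $\Sigma_\mu=\mathbb E_\mu[zz^\top]$. By the Eckart–Young theorem, the inner minimum is $\sum_{j>d}\lambda_j$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $P^{1/2}\Sigma_\mu P^{1/2}$.

## 3. Related Works

Earlier models differ in what is observed, what it costs, and how the arms are related.

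### 3.1. Side Observations Without Structure

Yu and Mannor (2009) obtain regret $O(kn\log T)$ with one query per step. Their constants depend on the gaps between arms and on a known minimum size of change. We make no such assumptions and study the worst case.

Cesa-Bianchi et al. (2005) show that $Q$ complete observations, with no other feedback, give regret of order $T\sqrt{\log(n)/Q}$. Seldin et al. (2014) find the rates for limited and for paid observations of individual arms. Free queries are studied by Avner et al. (2012) and Lu et al. (2024). In the multi-armed versions of these problems, the reward vector is unconstrained.

### 3.2. Structured Bandits

Our first estimator combines the least-squares estimator of linear bandits (Dani et al., 2007) with a correction of the doubly robust kind (Dudík et al., 2011). Effective dimensions and regularized designs are standard for kernel bandits (Valko et al., 2013; Camilleri et al., 2021). There the kernel is given. Here it is a least favourable second-moment matrix, and the ridge parameter is the survey rate. Eldowa et al. (2026) use several observations at every step to exploit a given similarity structure.

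General partial-feedback problems admit variational descriptions of their regret (Lattimore & György, 2021; Foster et al., 2022). We know of no earlier explicit description of the trade-off considered here for general $F$.

### 3.3. Dynamic Pricing

Without surveys, and with a fine set of prices, the regret is $\tilde\Theta(T^{2/3})$ (Kleinberg & Leighton, 2003). Dai et al. (2026) and Zuo (2026) show that learning *every* buyer's decision at a constant number of prices recovers the full-feedback rate, up to logarithmic factors. The case of free surveys and $k=1$ in Theorem 4.2 is in substance theirs, as is the use of paired prices to reduce variance.

Jin et al. (2026) study the trade-off between value samples and price queries for learning a price offline. Okoroafor et al. (2023) place threshold queries at quantiles of exponential weights, as we do.

### 3.4. Non-stationary Bandits

To handle an unknown $k$, we use randomly scheduled tests of many lengths. This idea is due to Auer et al. (2019), and Wei and Luo (2021) made it a general reduction. We prove a version that also accounts for payments.

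## 4. Structured Bandits with Surveys

When a fraction $q\in(0,1]$ of the steps is surveyed, the problem behaves like a bandit with $N(q)$ arms, where
$$N(q)=\min_{d\ge1}\Big\{d+\frac{w_d^2}{q}\Big\}\qquad\text{for complete surveys,}\tag{1}$$
$$N(q)=\min\Big\{n,\ \frac1{\sqrt q}+\frac1{2^\ell q}\Big\}\qquad\text{for pricing with $\ell$ questions.}\tag{2}$$
Both functions are continuous and nonincreasing, with $N\ge1$ and $N(1)\le2$. For a horizon $m\ge1$, let
$$G(m)=\min_{0<q\le1}\max\big\{\sqrt{mN(q)},\ cqm\big\}.$$
Then $G(m)/\sqrt m$ is nondecreasing and $G(m)/m$ is nonincreasing.

Let $q_m$ be the rate at which the two terms are equal, or $q_m=1$ if there is no such rate. Since $c\le1$, the values $q=q_m$ and $N=N(q_m)$ satisfy
$$G(m)=\sqrt{mN}\ge cqm,\qquad q\ge m^{-1/2},\qquad N\le2q^2m,\tag{3}$$
and $G(m)=cqm$ when $q<1$.

Put $J=\lfloor\log_2T\rfloor+1$. The algorithm uses the following component, which we construct for both (1) and (2) in the proof.

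**Assumption 4.1** (One-step estimator). Let $1\le m\le T$ and $\Gamma=C_0JG(m)$, where $C_0\ge1$ is an absolute constant. For every positive distribution $p$, the agent can pull an arm with law $p$, survey with probability at most $q_m$, and compute a vector $\hat b$ such that, for every fixed response $z\in F$ and every $i$,
$$\mathbb E\hat b(i)\ge b(i),\qquad|\hat b(i)|\le\Gamma,$$
$$\sum_ip_i\big(\mathbb E\hat b(i)-b(i)\big)\le\frac\Gamma m,\qquad\sum_ip_i\,\mathbb E\hat b(i)^2\le\frac{\Gamma^2}m .$$

### 4.1. The SC Algorithm

The sub-algorithm $\mathcal A_m$ runs for at most $m$ steps. It starts from weights $W_0(i)=1$, applies Assumption 4.1 with $p_t\propto W_{t-1}$, and updates
$$W_t(i)=\frac{W_{t-1}(i)}{1-\eta\,\hat b_t(i)},\qquad\eta=\frac1{2\Gamma}.$$
Let $B(m)=C_1J\log(nT)\,G(m)$ and $\rho(m)=B(m)/m$, where $C_1$ is a large absolute constant. Figure 1 shows how copies of these sub-algorithms are combined.

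> Time is divided into *epochs*. An epoch consists of blocks $j=0,1,\dots$ and ends at the first alarm. In block $j$, let $M=2^j$.
>
> 1. (Lanes.) The block has $JM$ steps, dealt in turn to lanes $0,\dots,J-1$.
> 2. (Tests.) For each $i\le j$, cut the steps of lane $i$ into consecutive slots of length $m=2^i$. At the start of the block, mark each slot as a *test*, independently with probability $\rho(M)/\rho(m)$. A fresh copy of $\mathcal A_m$ plays each test. In every lane, one fresh copy of $\mathcal A_M$ plays the remaining steps.
> 3. (Target.) Lane $j$ consists of a single test. Its average reward is the target $\tau$ of block $j+1$.
> 4. (Alarm.) If $j\ge1$, raise an alarm as soon as (a) a copy of some $\mathcal A_m$ has earned less than $t\tau-3B(m)$ in its first $t$ steps, or (b) a completed test of length $m$ has average reward above $\tau+3\rho(m)$.

*Figure 1.* Smooth-and-correct (SC) algorithm. Only blocks with $j\le J-1$ can be reached.

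### 4.2. SC Cost

Below, $C$ and $\kappa$ are positive absolute constants.

**Theorem 4.1** (Arbitrary structure). *Suppose that surveys are complete, and let*
$$\Psi=\min_{d\ge1}\Big\{\sqrt{dkT}+(ck)^{1/3}(w_dT)^{2/3}\Big\}.$$
*For every $F$, all profits, and every process with at most $k$ segments, the SC algorithm has $\mathrm{Cost}_T\le C\,\Psi\log^4(nT)$.*

*Conversely, for every $F$ satisfying Assumption 2.1 and all $k,T,c$, there are profits for which every algorithm has $\mathrm{Cost}_T\ge\kappa\Psi$ on some process with at most $k$ segments.*

**Theorem 4.2** (Pricing). *In the pricing problem with $\ell\ge1$ questions per survey, the same two bounds hold for the profits $\alpha_i=i/n$, with*
$$\Psi=\min\Big\{\sqrt{nkT},\ \ \sqrt{kT}+c^{1/5}k^{2/5}T^{3/5}+\Big(\frac{ck}{2^\ell}\Big)^{1/3}T^{2/3}\Big\}.$$

*Remark 1.* The algorithm does not use $k$. The lower bounds also apply to algorithms that know it.

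*Remark 2* (Payment per question). Suppose that the vendor pays $c$ for each question, which is the linear cost considered by Yu and Mannor. A survey then costs at least $c$, and binary search gives a complete survey for $c\lceil\log_2(n+1)\rceil$. Taking $\ell$ large in Theorem 4.2, the optimal cost is
$$\tilde\Theta\Big(\min\big\{\sqrt{nkT},\ \sqrt{kT}+c^{1/5}k^{2/5}T^{3/5}\big\}\Big).$$
For fixed $c$ and many prices, a limit of one question per customer leaves the exponent at $2/3$. The gain comes from asking a few customers several questions each.

Both directions of the proof use two lemmas.

**Lemma 4.3.** *In both theorems, $\Psi/3\le kG(T/k)\le\sqrt2\,\Psi$.*

*Proof.* Let $m=T/k$, $Y=\Psi/k$ and $G=G(m)$. The rate $q=\min\{1,Y/(cm)\}$ gives $cqm\le Y$ and, by substitution in (1) or (2), $mN(q)\le2Y^2$. Hence $G\le\sqrt2\,Y$.

Conversely, $G^2=mN(q_m)$ and $1/q_m\ge cm/G$. For (1), the minimizing $d$ therefore satisfies $G^2\ge dm$ and $G^3\ge cm^2w_d^2$. For (2), either $G^2=nm$, or else $G^2\ge m$, $G^5\ge cm^3$ and $G^3\ge cm^2/2^\ell$. In each case $Y\le3G$. □

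Fix $q$. For a nonnegative vector $p$ and a positive semidefinite matrix $\Sigma$, define
$$H=\Sigma^{1/2}\big(\Sigma^{1/2}P\Sigma^{1/2}+qI\big)^{-1}\Sigma^{1/2}=(\Sigma P+qI)^{-1}\Sigma .$$
These two expressions give
$$0\preceq HPH\preceq H\preceq\Sigma/q,\qquad I-HP=q(\Sigma P+qI)^{-1}.\tag{4}$$
If $\lambda_j$ are the eigenvalues of $P^{1/2}\Sigma P^{1/2}$, the *effective dimension* is
$$D(p,\Sigma)=\operatorname{tr}(PH)=\sum_j\frac{\lambda_j}{\lambda_j+q}.$$
It is nondecreasing in both $p$ and $\Sigma$.

**Lemma 4.4.** *Let $D^*$ be the maximum of $D(p,\Sigma_\mu)$ over distributions $p$ and $\mu$. The function (1) satisfies $D^*\le N(q)\le4D^*$.*

*Proof.* For the first inequality, bound the first $d$ terms by $1$ and the others by $\lambda_j/q$.

For the second, the point mass at $\mathbf 1$ shows that $D^*\ge1/2$, so $d=\lfloor2D^*\rfloor\ge1$. For any $p$ and $\mu$, at most $d$ eigenvalues are $q$ or more, since each contributes at least $1/2$. Thus $\sum_{j>d}\lambda_j/q\le2\sum_j\lambda_j/(\lambda_j+q)\le2D^*$. It follows that $d+w_d^2/q\le4D^*$. □

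*Proof of the upper bounds in Theorems 4.1 and 4.2.* The proof has six steps. The first two establish Assumption 4.1, with $q=q_m$ and $N=N(q)$. The third treats a stationary process, and the last three treat changes.

**Step 1 (Estimator for complete surveys).** First let $p$ be any nonnegative vector of total mass at most one. Choose $\mu$ to maximize $D(p,\Sigma_\mu)$, and let $H$ be the corresponding matrix. We claim that
$$\operatorname{tr}(PHPH)+\frac1q\sum_ip_i\big[(z-HPz)(i)\big]^2\le N\qquad\text{for every }z\in F.\tag{5}$$

Put $X=P^{1/2}\Sigma_\mu P^{1/2}$, so that $D(p,\Sigma_\mu)=n-q\operatorname{tr}(X+qI)^{-1}$. Moving $\mu$ towards the point mass at $z$ cannot increase this quantity. Differentiating gives
$$q\,\big\|(X+qI)^{-1}P^{1/2}z\big\|^2\le\sum_j\frac{q\lambda_j}{(\lambda_j+q)^2}.$$
By (4), $P^{1/2}(I-HP)=q(X+qI)^{-1}P^{1/2}$, so the left side is the second term of (5). The first term equals $\sum_j\lambda_j^2/(\lambda_j+q)^2$. The two sums add up to $D(p,\Sigma_\mu)\le N$, which proves (5).

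The smoothed response $HPz$ can be large on a few arms, so we treat the arms in layers. Given a positive distribution $p$, let $S_1$ contain all arms. While $S_r$ is nonempty, let $p^r$ equal $p$ on $S_r$ and zero elsewhere, and let $\pi_r$ be its mass. Form $P^r$ and $H^r$ from $p^r$ as above, and set
$$S_{r+1}=\{i\in S_r:\ H^r_{ii}>2N/\pi_r\}.$$
Since $\operatorname{tr}(P^rH^r)\le N$, Markov's inequality gives $\pi_{r+1}\le\pi_r/2$. Since $H^r_{ii}\le1/q$, the set $S_{r+1}$ is empty once $\pi_r\le q$. There are therefore at most $2+\log_2(1/q)=O(J)$ layers.

Pull $a\sim p$, and survey when an independent Bernoulli$(q)$ variable $\sigma$ equals one. For $i\in S_r\setminus S_{r+1}$, let
$$\hat z(i)=H^r_{ia}\,z(a)\,\mathbf 1_{[a\in S_r]}+\frac\sigma q\,(z-H^rP^rz)(i),\qquad\hat b(i)=\alpha_i\hat z(i).$$
The first term has mean $(H^rP^rz)(i)$, so the estimator is unbiased. By (5), each layer contributes at most $2N$ to $\sum_ip_i\mathbb E\hat z(i)^2$. This sum is thus $O(JN)$, while $\Gamma^2/m=C_0^2J^2N$.

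Finally, $|H^r_{ia}|\le1/q$. By the Cauchy–Schwarz inequality and (4),
$$|(H^rP^rz)(i)|\le\sqrt{\pi_r\,(H^rP^rH^r)_{ii}}\le\sqrt{\pi_rH^r_{ii}}\le\sqrt{2N}.$$
Hence $|\hat z(i)|\le4\sqrt N/q\le4G(m)$ by (3), and Assumption 4.1 holds.

**Step 2 (Estimator for prices).** We construct $\hat e(i)\ge0$ with $\mathbb E\hat e(i)\le1-z(i)$, and put $\hat b(i)=\alpha_i(1-\hat e(i))$. Since $\hat b(i)^2\le1+\hat e(i)^2$, it suffices to show that $\hat e$ has $p$-average bias at most $\sqrt{N/m}$, $p$-average second moment $O(J^2N)$, and size $O(J\sqrt{Nm})$.

If $N=n$, no survey is needed. Take the estimator of Kocák et al. (2014),
$$\hat e(i)=\frac{\mathbf 1_{[a=i]}\,(1-z(i))}{p_i+(nm)^{-1/2}}.$$
The three quantities are at most $\sqrt{n/m}$, $n$ and $\sqrt{nm}$.

Otherwise $N=q^{-1/2}+2^{-\ell}/q$. Cut $(0,1]$ into consecutive left-open intervals of lengths $p_1,\dots,p_n$, and let $A(u)$ be the arm whose interval contains $u$. With $\theta=\sum_ip_iz(i)$, the customer accepts $A(u)$ exactly when $u\le\theta$.

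Let $h_0$ be the power of two in $(\sqrt q/2,\sqrt q\,]$. Let $\delta$ be the largest power of two not exceeding $\min\{\sqrt{N/m},h_0/2\}$. By (3), $1/\delta\le12\sqrt{m/N}$, so the number $L$ of *scales* $\delta,2\delta,4\delta,\dots,h_0/2$ is $O(J)$.

Draw $U$ uniformly from $(0,1]$ and post $A(U)$. Draw $\sigma$ as before, and draw a scale $h$ uniformly. Put $n_h=\min\{2^\ell-1,1/h\}$, and let $U_j\in(0,1]$ be $U-jh$ modulo one. If $\sigma=1$, a binary search with $\ell$ questions finds the responses to $A(U_1),\dots,A(U_{n_h})$.

For $0\le j<n_h$, this reveals whether the event $E_j=\{\theta<U_j\le\theta+h\}$ occurred. Indeed, it occurs exactly when $A(U_j)$ is refused and either $U_j\le h$ or $A(U_{j+1})$ is accepted. These events are disjoint, and each has probability at most $h$. Define
$$e(u)=\frac1{h_0}\mathbf 1_{[\theta<U\le u<U+h_0]}+\frac{\sigma L}{2qhn_h}\sum_{j=0}^{n_h-1}\mathbf 1_{E_j}\,\mathbf 1_{[U_j\le u<U_j+h]},$$
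and let $\hat e(i)$ be the average of $e$ over the interval of arm $i$.

Write $\phi_h(y)=\min\{\max\{y,0\}/h,1\}$. The first term has mean $\phi_{h_0}(u-\theta)$. Each $U_j$ is uniform, so scale $h$ adds to the mean
$$\frac{\big|(\theta,\theta+h]\cap(u-h,u]\big|}{2h}=\phi_h(u-\theta)-\phi_{2h}(u-\theta).$$
The sum telescopes to $\mathbb Ee(u)=\phi_\delta(u-\theta)\le\mathbf 1_{[u>\theta]}$. Thus the bias has the required sign, and its average is at most $\delta/2$.

By Jensen's inequality, $\sum_ip_i\mathbb E\hat e(i)^2\le\int_0^1\mathbb Ee(u)^2du$. The integrated second moment of the first term is at most $1/h_0\le2N$. That of the second is at most
$$\sum_h\frac qL\cdot n_hh\cdot h\cdot\Big(\frac L{2qhn_h}\Big)^2=\frac L{4q}\sum_h\frac1{n_h}\le\frac L{4q}\big(h_0+2^{1-\ell}L\big)\le L^2N.$$
Lastly, $e(u)\le1/h_0+L/(2q)+L/(2^\ell q\delta)=O(J\sqrt{Nm})$. Assumption 4.1 follows.

**Step 3 (Stationary rewards).** Suppose that $\mathcal A_m$ faces i.i.d. responses, with mean rewards $\beta$ and best mean $\beta^*=\beta(i^*)$. We show that, with probability at least $1-T^{-2}$,
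$$\Big|\sum_{u=1}^tb_u(a_u)-t\beta^*\Big|\le B(m)\qquad\text{for all }t\le m.\tag{6}$$
The argument is a variant of that of Neu (2015).

The conditional mean of $1-\eta\hat b_t(i^*)$ is at most $e^{-\eta\beta^*}$, so $e^{\eta t\beta^*}/W_t(i^*)$ is a nonnegative supermartingale. Next, $1/(1-x)\le1+x+2x^2$ for $|x|\le1/2$. By Assumption 4.1,
$$\frac1n\sum_iW_t(i)\,\exp\Big(-\eta\sum_{u\le t}\langle p_u,\beta\rangle-\frac{2\eta\Gamma t}m\Big)$$
is also a nonnegative supermartingale. Both start at one. By Ville's inequality, both stay below $4T^2$ with probability at least $1-T^{-2}/2$. Since $W_t(i^*)\le\sum_iW_t(i)$, on this event
$$0\le t\beta^*-\sum_{u\le t}\langle p_u,\beta\rangle\le2\Gamma\log(16nT^4)+2\Gamma .$$
The maximal Azuma–Hoeffding inequality bounds $|\sum_{u\le t}(b_u(a_u)-\langle p_u,\beta\rangle)|$ by $\sqrt{m\log(4T^2)}$ for all $t\le m$, except with probability $T^{-2}/2$. This proves (6) for large $C_1$.

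**Step 4 (False alarms).** Say that a copy *fails* if it violates (6) at some $t$ for which its first $t$ steps lie in one segment. At most $T$ copies are started, and each fails with conditional probability at most $T^{-2}$. The realized cost $\sum_t(\max_i\beta_t(i)-b_t(a_t))+cQ_T$ is at most $2T$, so failures add at most $2$ to its mean. The pathwise statements below concern the event that no copy fails.

The monotonicity of $G(m)/m$ and $G(m)/\sqrt m$ shows that $\rho$ is nonincreasing, that $\rho(m/2)\le\sqrt2\rho(m)$, and that $\rho(m)B(m)$ is nondecreasing.

If the current epoch lies in one segment, then $|\tau-\beta^*|\le\rho(M/2)\le2\rho(m)$ for every $m\le M$. By (6), neither alarm can occur. Every completed epoch therefore contains a change, and there are at most $k$ epochs. It suffices to bound the cost of the first $k$.

**Step 5 (Cost of a block).** Fix a block with $M\ge2$ and condition on the past, which determines $\tau$. Split its regret as
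$$\sum_t\big(\tau-b_t(a_t)\big)+\sum_t\big(\max_i\beta_t(i)-\tau\big).\tag{7}$$

Because of alarm (a), a copy of $\mathcal A_m$ contributes at most $3B(m)+1\le4B(m)$ to the first sum. Its expected payment is at most $cq_mm\le B(m)$. In any one lane, the expected sum of $B(m)$ over the copies is at most
$$B(M)+\frac Mm\cdot\frac{\rho(M)}{\rho(m)}\,B(m)=2B(M).$$
So the first sum and the payments are bounded by a nonnegative variable of mean at most $10JB(M)$.

For the second sum, cut the planned block into *pieces* at the change-points. On a piece, $g=\max_i\beta_t(i)-\tau$ is constant. The pieces with $g\le4\rho(M)$ contribute at most $4JB(M)$ in total.

On any other piece, let $m\le M$ be the smallest of $1,2,4,\dots$ with $4\rho(m)<g$. Since $\rho(1)\ge1$, we have $m\ge2$ and $g\le6\rho(m)$. Divide the block into consecutive frames of $Jm$ steps, and call those inside the piece *critical*. Each contains one slot of lane $\log_2m$. If that slot is a test and is completed, its average reward is at least $\tau+g-\rho(m)$, and alarm (b) occurs.

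A critical frame contributes at most $6JB(m)$, and its slot is a test with probability $\rho(M)/\rho(m)\ge B(m)/B(M)$. List the critical frames of all the pieces in order of time, and sum these probabilities up to and including the first frame whose slot is a test. The mean of this sum is the probability that such a frame exists, which is at most one. Hence the completed critical frames contribute at most a nonnegative variable of mean at most $6JB(M)$.

If $y\ge1$ steps of the piece are played, at most $\min\{y,2Jm\}$ of them lie outside completed critical frames. They contribute at most $12J\rho(m)\min\{y,m\}\le12JB(y)$.

The cost of the block is therefore at most $12J\sum_{\text{pieces}}B(y)$, plus a nonnegative variable of conditional mean at most $20JB(M)$.

**Step 6 (Summation).** The first $k$ epochs contain at most $kJ$ blocks and $kJ+k$ played pieces. The lengths $y$ sum to at most $T$. So do the values $M\ge2$, since each is at most the length of the preceding block. Each block with $M=1$ costs at most $2J$.

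For every $y\ge1$, monotonicity gives $B(y)\le(1+yk/T)B(T/k)$. Summing,
$$\mathrm{Cost}_T=O\big(J^2kB(T/k)\big)=O\big(kG(T/k)\log^4(nT)\big).$$
Lemma 4.3 completes the proof. □

## 5. Lower Bounds

Fix an integer $m\ge1$, and write $q=q_m$ and $N=N(q)$. Given the past and the agent's internal randomness, a step is a deterministic *experiment*. It consists of an arm and a rule that specifies, for each outcome of that arm, whether to survey and what to ask.

We repeatedly use the inequality $\mathrm{KL}(\nu\|\nu')\le\sum_y(\nu(y)-\nu'(y))^2/\nu'(y)$. The next lemma adapts the change-of-measure argument of Auer et al. (2002) to paid surveys.

**Lemma 5.1.** *Let $\mu$ and $(\mu_x)$ be distributions on $F$ with a common support. Let $p$ be a prior on $x$, and let $\gamma>0$. Suppose that:*

1. *each arm has gap less than $\gamma$ under $\mu_x$ with prior probability at most $1/2$;*
2. *under $\mu$, each arm succeeds with probability in $[1/4,3/4]$;*
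3. *for each experiment, the prior mean of the divergence from its observation law under $\mu$ to that under $\mu_x$ is at most $1/(64m)$ if it surveys with probability zero, and at most $1/(256qm)$ otherwise.*

*Draw the environment to be $\mu$ with probability $1/2$, and otherwise $\mu_x$ with $x\sim p$. Then every algorithm has expected cost at least $\min\{G(m),\gamma m\}/8$ over $m$ steps.*

*Proof.* If $\mathbb E_\mu Q_m>qm$, then $q<1$ and the payments under $\mu$ exceed $cqm=G(m)$.

Suppose instead that $\mathbb E_\mu Q_m\le qm$. By condition 2, an experiment that surveys with positive probability does so with probability at least $1/4$. The expected number of such experiments under $\mu$ is thus at most $4qm$. By the chain rule, the mean divergence between the laws of the whole history is at most $1/32$. By Pinsker's and Jensen's inequalities, their mean total variation distance is at most $1/8$.

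Consider the fraction of pulls that have gap less than $\gamma$ under $\mu_x$. Averaged over $x$, its mean is at most $1/2$ when the data come from $\mu$, and hence at most $5/8$ when they come from $\mu_x$. The mean regret under $\mu_x$ is therefore at least $3\gamma m/8$. □

*Proof of the lower bounds in Theorems 4.1 and 4.2.* Let $m=\lfloor T/k\rfloor$. Use $k$ segments of length $m$, extending the last to time $T$, and draw their environments independently as in Lemma 5.1. Within a segment, the earlier history acts as internal randomness. Also $G(m)\ge G(T/k)/2$. By Lemma 4.3, it is enough to satisfy Lemma 5.1 with $\gamma=\Omega(\sqrt{N/m})$. Steps 1 to 3 do this for Theorem 4.1, and Step 4 does it for Theorem 4.2.

**Step 1 (A balanced design).** By Lemma 4.4, there are $p^0$ and $\mu^0$ with $D(p^0,\Sigma_{\mu^0})\ge N/4$. Let
$$\mu=\tfrac12\mu^0+\tfrac14\delta_{\mathbf 0}+\tfrac14\delta_{\mathbf 1},$$
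with mean $\bar z\in[1/4,3/4]^n$ and covariance matrix $\Sigma$. Condition 2 holds.

For independent $z,z'\sim\mu$, we have $\Sigma=\frac12\mathbb E[(z-z')(z-z')^\top]$. Keeping only the pairs that match $\mu^0$ with $\delta_{\mathbf 0}$ gives $\Sigma\succeq\Sigma_{\mu^0}/8$. Hence $D(p^0,\Sigma)\ge N/32$.

Write $X_p=\Sigma^{1/2}P\Sigma^{1/2}$. Following Kiefer and Wolfowitz (1960), let the distribution $p$ maximize $\log\det(X_p+qI)$. Let $H$ and $D$ be the matrix and the effective dimension of $(p,\Sigma)$. The partial derivative in $p_i$ is $H_{ii}$, and $\sum_ip_iH_{ii}=D$. Thus $H_{ii}\le D$ for all $i$, with equality when $p_i>0$. Moreover,
$$D(p^0,\Sigma)\le D(p^0+p,\Sigma)\le\operatorname{tr}\big[(X_{p^0}+X_p)(X_p+qI)^{-1}\big]=\sum_i(p^0_i+p_i)H_{ii}\le2D .$$
It follows that $D\ge N/64$. By (4), every arm $a$ satisfies
$$\sum_xp_xH_{ax}^2\le D.\tag{8}$$

**Step 2 (Alternatives when $D\ge72$).** Define the vector-valued function
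$$\psi(z)=q^{-1}(I-HP)(z-\bar z).$$
It has mean zero under $\mu$, and (4) gives
$$\mathbb E_\mu\big[\psi\,(z-\bar z)^\top\big]=H,\qquad\mathbb E_\mu[\psi\psi^\top]=\frac{H-HPH}q .$$
In particular, $\mathbb E_\mu\psi_x^2\le D/q$. By (8) and the Cauchy–Schwarz inequality, $|\psi_x|\le(1+\sqrt D)/q\le2\sqrt D/q$.

Let $\varepsilon=\frac1{32}\sqrt{D/m}$. For $x$ in the support of $p$, set
$$\mu_x(z)=\Big(1+\frac\varepsilon D\,\psi_x(z)\Big)\mu(z).$$
Since $q\ge m^{-1/2}$, we have $\varepsilon|\psi_x|/D\le1/16$. So $\mu_x$ is a distribution with the same support as $\mu$, and $\mu_x\ge\mu/2$. Under $\mu_x$, arm $a$ succeeds with probability $\bar z_a+\varepsilon H_{ax}/D$, which lies in $[1/8,7/8]$.

Choose the profits $\alpha_i=1/(4\bar z_i)\in[1/3,1]$. Under $\mu_x$, arm $x$ has mean reward at least $1/4+\varepsilon/3$. Arm $a$ has mean reward at most $1/4+\varepsilon/6$ unless $H_{ax}>D/6$. By (8), this exception has prior probability at most $36/D\le1/2$. Condition 1 holds with $\gamma=\varepsilon/6$.

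By (8), an experiment that only pulls $a$ has mean divergence at most
$$10\sum_xp_x\Big(\frac{\varepsilon H_{ax}}D\Big)^2\le\frac{10\varepsilon^2}D\le\frac1{64m}.$$
Any experiment has divergence at most
$$\mathrm{KL}(\mu\|\mu_x)\le\frac{2\varepsilon^2}{D^2}\,\mathbb E_\mu\psi_x^2\le\frac1{512qm}.$$
This is condition 3.

**Step 3 (Alternatives when $D<72$).** Now $N$ is bounded by an absolute constant. By Assumption 2.1, some $z^*\in F$ has $z^*(i)=1$ and $z^*(j)=0$ for two arms $i,j$. Let $\alpha_i=2/3$ and $\alpha_j=1$, and give the other arms zero profit.

Take $\mu=\frac12\delta_{\mathbf 1}+\frac14\delta_{z^*}+\frac14\delta_{\mathbf 0}$. Two equally likely alternatives move mass $\pm\varepsilon$ from $\mathbf 0$ to $z^*$, where $\varepsilon=1/(64\sqrt m)$. Their best arms differ, each with margin $\gamma=2\varepsilon/3$. Every experiment has divergence at most $16\varepsilon^2=1/(256m)$. All three conditions hold.

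**Step 4 (Pricing).** We use an equal-revenue construction of the type in Kleinberg and Leighton (2003). Let $K=\max\{2,\lceil N/2\rceil\}$, so that $N/2\le K\le2N$ and $K-1\le n/2$. From (2), (3) and $N\le2/q$, we obtain
$$qK\min\{K,2^{\ell+1}\}\le16,\qquad K^3\le64m.\tag{9}$$

Choose prices $1/2\le v_1<\dots<v_K=1$ with spacing $\frac1n\lfloor\frac n{2(K-1)}\rfloor\ge\frac1{4K}$, and put $v_0=0$. Under $\mu$, the customer's valuation lies in $\{v_0,\dots,v_K\}$ and is at least $v_x$ with probability $1/(4v_x)$, for $x\ge1$. Every price sells with probability in $[1/4,1/2]$ and earns at most $1/4$. Every valuation has mass at least $1/(16K)$.

Let $\varepsilon=\frac1{512}\sqrt{K/m}$, which is at most $1/(32K)$ by (9). For $x$ uniform on $\{1,\dots,K\}$, let $\mu_x$ move mass $\varepsilon$ from $v_{x-1}$ to $v_x$. Only the prices in $(v_{x-1},v_x]$ are affected, and $v_x$ earns at least $1/4+\varepsilon/2$. Condition 1 holds with $\gamma=\varepsilon/2$.

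An experiment partitions the valuations into at most $2^{\ell+1}$ intervals and reveals which of them contains the customer's. Its divergence for $x$ is zero unless it separates $v_{x-1}$ from $v_x$. In that case the divergence is at most $3\varepsilon^2$ divided by the smaller of the two interval masses under $\mu$.

Without a survey, there are two intervals of mass at least $1/4$, so the mean divergence is at most $12\varepsilon^2/K\le1/(64m)$. With a survey, it is at most $48\varepsilon^2\min\{K,2^{\ell+1}\}$, which is below $1/(256qm)$ by (9). □

## 6. Examples

Suppose first that some $v$ arms are unrelated, in the sense that all $2^v$ patterns occur on them. Uniform weights on these arms and patterns give $v$ eigenvalues of at least $1/(4v)$, so $w_d^2\ge(v-d)/(4v)$. For $F=\{0,1\}^n$, Theorem 4.1 then yields the rate
$$\min\big\{\sqrt{nkT},\ \sqrt{kT}+(ck)^{1/3}T^{2/3}\big\}.$$
This is the better of the bandit rate and the label-efficient rate. Example 1.2 behaves differently.

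**Corollary 6.1** (Halfspaces). *Let the arms be points of $\mathbb R^s$, and let $F$ consist of the indicators of halfspaces. With complete surveys, the quantity $\Psi$ of Theorem 4.1 is at most a constant, depending only on $s$, times*
$$\sqrt{kT}+c^{\frac s{3s+2}}\,k^{\frac{s+1}{3s+2}}\,T^{\frac{2s+1}{3s+2}}.$$
*If the arms form a regular grid in $[0,1]^s$ and $n\ge T$, then $\Psi$ is of exactly this order.*

*Proof.* All constants here depend on $s$. We use the packing lemma (Haussler, 1995; Matoušek, 1999, Chapter 5). It states that if a family of sets has $O(t^s)$ traces on any $t$ points, then under any distribution, a subfamily whose pairwise symmetric differences have mass above $\epsilon$ has $O(\epsilon^{-s})$ members.

Since $t$ hyperplanes divide $\mathbb R^s$ into $O(t^s)$ cells, the lemma applies to the sets $\{z\in F:z(i)=1\}$. Replacing each arm by its nearest member of a maximal packing gives a matrix of rank $O(\epsilon^{-s})$ with mean squared error at most $\epsilon$. Thus $w_d^2=O(d^{-1/s})$. Taking $d=\lceil(c^2T/k)^{s/(3s+2)}\rceil$ proves the upper bound.

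For the grid and $d\le n/4$, let $p$ be uniform on $4d$ grid points $x_i$ at mutual distances $\Omega(d^{-1/s})$. Let $\mu$ come from a halfspace with a uniform unit normal and an offset uniform in $[-\sqrt s,\sqrt s]$. Then $\mathbb E_\mu(z(i)-z(j))^2$ is proportional to $\|x_i-x_j\|$.

Ball (1992) proved that points of $\mathbb R^s$ at mutual distances at least $r$ satisfy $-\sum_{i,j}u_iu_j\|x_i-x_j\|=\Omega(r\|u\|^2)$ whenever $\sum_iu_i=0$. For such $u$, supported on the chosen points,
$$u^\top\Sigma_\mu u=-\tfrac12\sum_{i,j}u_iu_j\,\mathbb E_\mu\big(z(i)-z(j)\big)^2=\Omega\big(d^{-1/s}\|u\|^2\big).$$
So $4d-1$ eigenvalues of $P^{1/2}\Sigma_\mu P^{1/2}$ are $\Omega(d^{-1-1/s})$, and $w_d^2=\Omega(d^{-1/s})$.

Take the geometric mean of the two terms in $\Psi$ with weights $\frac2{3s+2}$ and $\frac{3s}{3s+2}$. The powers of $d$ cancel, leaving the second term of the corollary. The first term is immediate. For $d>n/4$, we already have $\sqrt{dkT}\ge T/2$. □

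For fixed $c$ and $k$, and grids of size polynomial in $T$, the optimal exponents for $s=1,2,3,\dots$ are therefore $3/5,\ 5/8,\ 7/11,\dots$. They approach the label-efficient exponent $2/3$ from below.

## 7. Discussions

The two halves of Theorem 4.1 rest on the same residual $(I-HP)z$. In the upper bound it is the correction that surveys must supply. In the lower bound, after centering, it is a direction in which the distribution can be tilted to favour one arm while revealing little to either source of information.

Several limitations remain. Our bounds differ by a factor of $\log^4(nT)$, which we have not tried to minimize. The lower bound of Theorem 4.1 chooses the profits, and a particular profit vector may be easier; Theorem 4.2 removes this qualification for pricing. We also assume $c\le1$. For much dearer surveys the optimal rate $q_m$ can fall below $m^{-1/2}$, and both proofs of Theorem 4.1 use that threshold. The general estimator maximizes a concave function over distributions on $F$, which may be impractical when $F$ is very large.

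The main open question concerns short surveys for general $F$. In pricing, each further question halves the term $1/(2^\ell q)$ in (2), because the answers can be used for binary search. It would be useful to identify the property of $F$ that sets the value of a further question, as the widths set the value of a complete survey.
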